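# Iterative Least Squares Turbo Decoding Below One Third: Eight Codes and a Square Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how small the noise of Xia's iterative least squared error decoder can be for a turbo code over the complex field with $m$ parallel codes. The channel noise is white with unit power, and each component code has orthonormal parity rows. Ideal decorrelation by the interleavers predicts a limiting noise power of $1/3$ for every $m$. We prove that the best limit is exactly $\frac13\cdot\frac{2^m+1}{2^m-1}$ when $m\le7$, is less than $1/3$ when $m\ge8$, and is $2/\sqrt{3m}+O(1/m)$ when $m$ is large. With an integer number $\rho$ of parity symbols per information symbol, $4\le\rho\le m$, the best limit is within $3/m$ of $1/\rho+\rho/(3m)$. These last two estimates are achieved by one component code and its cyclic shifts. Early stopping does not improve the constant $2/\sqrt3$. In contrast, independent uniformly random unitary interleavers leave the expected limit above $1/3$ for every $m$.

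## 1 Introduction

In [2], Xia moved turbo codes [1] to the complex field, where each component decoder solves a least squared error (LSE) problem and passes its estimate to the next one. He considered two optimal component codes with rates above $1/2$. Assuming that the interleaver makes the decoded noise independent of the parity noise, he found that the decoded noise power tends to one third of the channel noise power, whatever the two rates are. He regarded independence as the ideal situation and one third as a lower bound [2, Theorem 3 and Corollary 6]. With more parallel codes, his recursion still gives one third.

The decoder, however, reads the same noisy parity symbols in every iteration, so that the two noises are correlated. A correlation can have either sign. This raises a question: can the codes and interleavers be designed so that the reused noise cancels itself, and how far below one third can $m$ parallel codes then go?

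For the component codes of [2], the decoder is the cyclic block Kaczmarz method with relaxation parameter $\omega=1/2$. It exchanges no extrinsic information, and so it differs from the Gaussian turbo decoder in [3]. Its convergence on noisy data is classical [4], and its limit approaches a least squares solution when $\omega\to0$ [5]. The number $1/3$ is the familiar misadjustment $\omega/(2-\omega)$ of the normalized LMS filter with fresh data [6]. The exact mean squared error for random row selection is found in [7]. For the cyclic order, tight convergence bounds on noiseless data appear in [8]. The closest work is that of Hansen and Hochstenbach [9], who describe the growth of the noise through the eigenvalues of one sweep. These works analyze a given system. To our knowledge, the minimum of the noise over all systems with $m$ blocks has not been studied.

We show that eight codes are necessary and sufficient for a limit below one third, and that the minimum then follows the law $2/\sqrt{3m}$. The law comes from two competing terms. With $\rho$ parity symbols per information symbol, the term $1/\rho$ is the best LSE noise obtainable from the parities, and the term $\rho/(3m)$ is the cost of decoding one code at a time. Lowering the code rate therefore helps only until $\rho$ is about $\sqrt{3m}$. For two codes we find that the limit is never below $5/9$, so the independence assumed in [2] cannot hold through all iterations.

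In Section 2, we express the limiting noise by the eigenvalues of one iteration and locate these eigenvalues. In Section 3, we decide when one third is a lower bound. In Section 4, we prove the square root law. Section 5 gives some numerical values.

## 2 Iterative Decoding Over the Complex Field

Let $X\in\mathbb C^L$ be the information vector in one interleaver block. The received signals are
$$
\tilde X=X+\eta_0,\qquad \tilde Y_j=H_jX+\eta_j,\qquad H_j=F_jP_j,\qquad 1\le j\le m .
$$
All noise components are uncorrelated, with mean $0$ and power $1$. The interleaver $P_j$ is a permutation or, more generally, a unitary matrix. The parity matrix $F_j$ has size $r_j\times L$ with $1\le r_j\le L$. Throughout the paper we assume
$$
F_jF_j^\dagger=I_{r_j}, \tag{2.1}
$$
where $\dagger$ is the conjugate transpose. This is the optimality condition of [2, Corollary 1] for component rates at least $1/2$. The *redundancy* is
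$$
\rho=(r_1+\cdots+r_m)/L\le m,
$$
and the turbo code has rate $1/(1+\rho)$.

The decoder starts from $\hat X=\tilde X$. One iteration consists of the following steps for $j=1,\dots,m$:
$$
\hat X\leftarrow(I+H_j^\dagger H_j)^{-1}(\hat X+H_j^\dagger\tilde Y_j)=A_j\hat X+\tfrac12H_j^\dagger\tilde Y_j,
\qquad A_j=I-\tfrac12H_j^\dagger H_j. \tag{2.2}
$$
The equality holds because $H_j^\dagger H_j$ is an orthogonal projection. Let $e_l=\hat X-X$ after $l$ iterations, and let $\sigma_l^2=\mathrm E\|e_l\|^2/L$ be the decoded noise mean power. Its limit is denoted by $\sigma_\infty^2$. Our object is
$$
\nu(m)=\inf\sigma_\infty^2,
$$
where the infimum is over all block lengths, all $m$ component codes satisfying (2.1), and all interleavers.

Put $Q=A_m\cdots A_1$ and $B_j=A_m\cdots A_{j+1}$, with $B_m=I$. Then
$$
e_0=\eta_0,\qquad e_l=Qe_{l-1}+\xi,\qquad \xi=\tfrac12\sum_{j=1}^mB_jH_j^\dagger\eta_j. \tag{2.3}
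$$
Since $\frac14H_j^\dagger H_j=\frac13(I-A_j^2)$, the covariance of $\xi$ telescopes:
$$
\mathrm E\,\xi\xi^\dagger=\tfrac13\sum_{j=1}^m(B_jB_j^\dagger-B_{j-1}B_{j-1}^\dagger)=\tfrac13(I-QQ^\dagger). \tag{2.4}
$$
This is a form of the known identity for the symmetric Kaczmarz sweep, see [9, Section 2].

Let $d$ be the dimension of the common kernel of the $H_j$. The decoder does nothing on this kernel, and the noise power there stays equal to $1$. On the orthogonal complement we have a turbo code with block length $L-d$ and no common kernel, which we call the *reduced code*.

Suppose that $d=0$. Since $\|A_jx\|=\|x\|$ only when $H_jx=0$, we have $\|Q\|<1$. Thus $e_l$ tends to $(I-Q)^{-1}\xi$, whose covariance is
$$
C=\tfrac13(I-Q)^{-1}(I-QQ^\dagger)(I-Q^\dagger)^{-1}
=\tfrac13\left[(I-Q)^{-1}+(I-Q^\dagger)^{-1}-I\right]. \tag{2.5}
$$
Define
$$
c(\lambda)=\frac13\,\mathrm{Re}\,\frac{1+\lambda}{1-\lambda}=\frac{1-|\lambda|^2}{3|1-\lambda|^2}\quad(|\lambda|<1),\qquad c(1)=1 .
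$$
Taking the trace in (2.5) and restoring the common kernel, we obtain the following formula.

**Theorem 1.** *Let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $Q$. Under (2.1), the decoder (2.2) satisfies*
$$
\sigma_\infty^2=\frac1L\sum_{k=1}^Lc(\lambda_k). \tag{2.6}
$$

When $d=0$, this can be written as
$$
\sigma_\infty^2=\frac13+\frac2{3L}\sum_{n\ge1}\mathrm{Re}\,\mathrm{tr}\,Q^n .
$$
If the parity noise were drawn afresh in each iteration, (2.4) would give the limit $1/3$. The series is therefore the exact effect of reusing the noise.

For $m=2$, the space splits into subspaces of dimension one or two that are invariant under both projections [10]. On a line, $Q$ is $1$, $1/2$ or $1/4$, and $c$ is $1$, $1$ or $5/9$. On a plane where the two row spaces make an angle $\theta\in(0,\pi/2)$, the matrix $Q$ has determinant $1/4$ and trace $1+\frac14\cos^2\theta$. For a $2\times2$ block with real trace and determinant,
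$$
c(\lambda_1)+c(\lambda_2)=\frac23\cdot\frac{1-\det Q}{1-\mathrm{tr}\,Q+\det Q}. \tag{2.7}
$$
Such a plane thus contributes $2+2\cot^2\theta$, which gives the next result.

**Corollary 1.** *Let $m=2$. Let $d_{12}$ be the dimension of the intersection of the row spaces of $H_1$ and $H_2$, and let $\theta_k$ be their principal angles in $(0,\pi/2)$. Then*
$$
\sigma_\infty^2=1-\frac{4d_{12}}{9L}+\frac2L\sum_k\cot^2\theta_k\ \ge\ \frac59 .
$$

We have $c(\lambda)<1/3$ exactly when $\mathrm{Re}\,\lambda<|\lambda|^2$. A good code therefore needs eigenvalues with large arguments, although each factor of $Q$ is positive definite. We now bound these arguments.

Write an eigenvalue as $\lambda=2^{-t}e^{i\gamma}$. After conjugating all matrices if necessary, $0\le\gamma\le\pi$. Let $x_0$ be a unit eigenvector, and define unit vectors $x_j$ by $A_jx_{j-1}=2^{-t_j}x_j$. Then $0\le t_j\le1$, $\sum t_j=t$, and $x_m=e^{i\gamma}x_0$.

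The inner product $x_{j-1}^\dagger x_j$ is positive, and we write it as $\cos\varphi_j$ with $0\le\varphi_j<\pi/2$. Put $a=\frac12\ln2$ and $s_j=(1-2t_j)a$. From $3A_j=2A_j^2+I$,
$$
\cos\varphi_j=\frac{2^{1-t_j}+2^{t_j}}3=\frac{\cosh s_j}{\cosh a}.
$$
Hence
$$
\frac{\varphi_j^2}2\le-\ln\cos\varphi_j=\int_{|s_j|}^a\tanh u\,du\le\frac{a^2-s_j^2}2=\frac{(\ln2)^2}2\,t_j(1-t_j).
$$
By the Cauchy–Schwarz inequality, $\ell=\sum\varphi_j$ satisfies
$$
\ell^2\le\Delta,\qquad\text{where }\ \Delta=(\ln2)^2\,t(m-t). \tag{2.8}
$$

Next we use the isoholonomic inequality $\ell^2\ge\gamma(2\pi-\gamma)$ from the theory of geometric phases, see [11] and [12, (41)]. We include a short proof. Join $x_0,\dots,x_m$ by great circle arcs. This gives a curve $x(u)$, $0\le u\le1$, of constant speed $\ell$. Consecutive inner products are real, so $x^\dagger x'=0$.

Since $e^{-i\gamma u}x(u)$ is periodic and Lipschitz, we can expand $x(u)=\sum_ky_ke^{i\omega_ku}$ with $\omega_k=\gamma+2\pi k$. Parseval's identity gives
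$$
\sum\|y_k\|^2=1,\qquad\sum\omega_k\|y_k\|^2=0,\qquad\sum\omega_k^2\|y_k\|^2=\ell^2 .
$$
For every integer $k$ we have $(\omega_k-\gamma)(\omega_k-\gamma+2\pi)=4\pi^2k(k+1)\ge0$. Summing with the weights $\|y_k\|^2$ gives $\ell^2\ge\gamma(2\pi-\gamma)$.

Finally, suppose that $\Delta\le6$. Since $16\pi^2/25>6$, we get $\gamma<2\pi/5$. Therefore
$$
1-\cos\gamma\le\frac{\gamma^2}2\le\frac{\gamma\,\Delta}{2(2\pi-\gamma)}\le\frac\Delta8 .
$$
These estimates are collected below.

**Theorem 2.** *Under (2.1), let an eigenvalue of $Q$ have modulus $2^{-t}$ and argument $\pm\gamma$, $0\le\gamma\le\pi$. Then $0\le t\le m$ and*
$$
\gamma(2\pi-\gamma)\le\Delta=(\ln2)^2\,t(m-t).
$$
*If $\Delta\le6$, then $\cos\gamma\ge1-\Delta/8$.*

## 3 Turbo Codes and the One Third Bound

We first find how many parallel codes are needed to pass below $1/3$. Put $p=2^{-m}$.

**Case I:** $m\le7$.

Let $b=\frac m2\ln2$, so that $b^2<6$. For an eigenvalue $\lambda$ as in Theorem 2, let $s=(\frac m2-t)\ln2$. Then $\Delta=b^2-s^2<6$. The function $\cosh\sqrt u$ is convex on $[0,b^2]$, and $\cosh b\ge1+b^2/2$. Hence
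$$
\frac{|\lambda|^2+p}{(1+p)|\lambda|}=\frac{\cosh s}{\cosh b}
\le1-\Delta\,\frac{\cosh b-1}{b^2\cosh b}
\le1-\frac\Delta{2+b^2}\le1-\frac\Delta8\le\cos\gamma .
$$
Thus $|\lambda|^2+p\le(1+p)\,\mathrm{Re}\,\lambda$. For $\lambda\ne1$, this inequality is equivalent to
$$
c(\lambda)\ge c(p)=\frac13\cdot\frac{2^m+1}{2^m-1}, \tag{3.1}
$$
and (3.1) also holds for $\lambda=1$. The repetition code $H_j=I$ has $Q=pI$ and attains the bound.

**Case II:** $m\ge8$.

Take $L=2$ and $H_j=(\cos\frac{\pi j}m,\ \sin\frac{\pi j}m)$. Let $R$ be the rotation by $\pi/m$ and let $A=\mathrm{diag}(\frac12,1)$. Then $A_j=R^jAR^{-j}$ and $Q=-(AR^{-1})^m$. The matrix $AR^{-1}$ has trace $\frac32\cos\frac\pi m$ and determinant $\frac12$. In terms of the Chebyshev polynomial $T_m$,
$$
\det Q=2^{-m},\qquad \mathrm{tr}\,Q=-2^{1-m/2}\,T_m(z_m),\qquad z_m=\frac3{2\sqrt2}\cos\frac\pi m . \tag{3.2}
$$
By (2.7), $\sigma_\infty^2<1/3$ if and only if $\mathrm{tr}\,Q<2\det Q$.

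For $m\ge10$ we have $z_m>1$, and for $m=9$ we have $z_9>0.99>\cos(\pi/18)$. In both cases $z_m$ exceeds the largest zero of $T_m$, and $\mathrm{tr}\,Q<0$. For $m=8$, the rule $T_{2n}=2T_n^2-1$ gives
$$
T_2(z_8)=\frac{2+9\sqrt2}{16},\qquad T_4(z_8)=\frac{19+18\sqrt2}{64},\qquad T_8(z_8)=\frac{684\sqrt2-1039}{2048}.
$$
Consequently,
$$
\sigma_\infty^2=\frac{5440}{15409+684\sqrt2}=0.33218\ldots<\frac13 . \tag{3.3}
$$
The two cases together determine the threshold.

**Theorem 3.** *For component codes satisfying (2.1),*
$$
\nu(m)=\frac13\cdot\frac{2^m+1}{2^m-1}\quad\text{when }m\le7,\qquad\quad \nu(m)<\frac13\quad\text{when }m\ge8 .
$$

The design advice in [2] is to decorrelate as well as possible. To test it, fix the $F_j$ and let the $P_j$ be independent Haar distributed unitary matrices, with $m$ arbitrary. We compare $Q$ with
$$
\tilde Q=A_m^{1/2}\cdots A_2^{1/2}A_1A_2^{1/2}\cdots A_m^{1/2}.
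$$
This matrix is Hermitian with spectrum in $[p,1]$. Like $Q$, it has the eigenvalue $1$ with multiplicity $d$.

We use the standard device of averaging characters. Let $\Phi$ be an irreducible polynomial representation of $GL_L(\mathbb C)$. The law of $A_j$ is invariant under unitary conjugation, so Schur's lemma gives $\mathrm E\,\Phi(A_j)=a_jI$ for a scalar $a_j$. Averaging over $A_1$, then $A_2$, and so on, we find
$$
\mathrm E\,\Phi(Q)=a_1\cdots a_mI=\mathrm E\,\Phi(\tilde Q).
$$
The function $\mathrm{tr}\,M^n$ is a linear combination of the characters of such representations. Hence $\mathrm E\,\mathrm{tr}\,Q^n=\mathrm E\,\mathrm{tr}\,\tilde Q^n$, and $\mathrm E\sum_{\lambda_k\ne1}\lambda_k^n\ge p^n\,\mathrm E(L-d)$. Summing the power series of $c$ gives, for $0<r<1$,
$$
\mathrm E\sum_{\lambda_k\ne1}c(r\lambda_k)\ge c(rp)\,\mathrm E(L-d). \tag{3.4}
$$

It remains to let $r\to1$. For an eigenvalue $\lambda\ne1$, Theorem 2 gives $\gamma\le(\ln2)^2mt/\pi$, and concavity gives $1-|\lambda|=1-2^{-t}\ge t/(2m)$. Thus
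$$
|1-\lambda|\le1-|\lambda|+\gamma\le(1+m^2)(1-|\lambda|).
$$
Since also $|1-\lambda|\le2|1-r\lambda|$, we get
$$
0<c(r\lambda)\le\frac4{3|1-\lambda|}\le4(1+m^2)\,c(\lambda).
$$
So either $\mathrm E\,\sigma_\infty^2$ is infinite, or dominated convergence applies to (3.4). As $c(1)\ge c(p)$, both alternatives lead to the following bound.

**Theorem 4.** *For any $m$, any $L$ and any component codes satisfying (2.1), independent Haar unitary interleavers give*
$$
\mathrm E\,\sigma_\infty^2\ge\frac13\cdot\frac{2^m+1}{2^m-1}>\frac13 .
$$

## 4 Turbo Codes With Many Parallel Codes

We derive three lower bounds and then construct codes that meet them asymptotically. Write $|\lambda_k|=2^{-t_k}$ and $c_k=c(\lambda_k)$. Since $\det A_j=2^{-r_j}$ and $|1-\lambda|\le1+|\lambda|$,
$$
\sum_{k=1}^Lt_k=\rho L,\qquad c_k\ge g(t_k),\qquad\text{where }\ g(t)=\frac13\cdot\frac{2^t-1}{2^t+1}. \tag{4.1}
$$
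The function $g$ is increasing and concave for $t\ge0$, and $g(0)=0$.

For the first bound, we claim that every eigenvalue satisfies $c(\lambda)>t/(3m)$. This is clear for $\lambda=1$, and it follows from (3.1) for $m\le7$. Let $m\ge8$ and $t_*=m-12/m$.

- If $t\ge t_*$, then $\Delta\le12(\ln2)^2<6$. Theorem 2 gives $\cos\gamma\ge1/4>|\lambda|$, and so $c(\lambda)>1/3$.
- If $0<t\le t_*$, note that $2^{t_*}\ge2^{m-2}\ge m^2/6$. Then $3g(t_*)>1-2^{1-t_*}\ge t_*/m$, and concavity gives $g(t)>t/(3m)$.

Averaging over the eigenvalues, we obtain
$$
\sigma_\infty^2>\frac\rho{3m}. \tag{4.2}
$$

The second bound shows that the LSE noise $1/\rho$ is added to (4.2), up to a small error. Assume first that $d=0$, and let $H$ and $\tilde Y$ be the stacks of the $H_j$ and the $\tilde Y_j$. The limiting estimate has the form $M\tilde Y$. It is exact in the absence of noise, so $MH=I$ and $C=MM^\dagger$. As in the Gauss–Markov theorem, every unit vector $u$ satisfies $1=u^\dagger MHu\le\|M^\dagger u\|\,\|Hu\|$. Thus, for every orthonormal basis $u_k$,
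$$
\sum_k\frac1{u_k^\dagger Cu_k}\le\mathrm{tr}\,H^\dagger H=\rho L. \tag{4.3}
$$
In a basis where $Q$ is triangular, (2.5) gives $u_k^\dagger Cu_k=c_k$. Hence $\sum1/c_k\le\rho L$, and
$$
\sigma_\infty^2+\frac1\rho\ \ge\ \frac1L\sum_k\left(c_k+\frac1{\rho^2c_k}\right)\ \ge\ \frac1L\sum_k\max\left\{\frac2\rho,\ g(t_k)\right\}. \tag{4.4}
$$
We deduce from this that
$$
\sigma_\infty^2\ge\frac1\rho+\frac\rho{3m}-\frac3m . \tag{4.5}
$$
For $\rho\le9$, it is enough that (4.4) gives $\sigma_\infty^2\ge1/\rho$. For $\rho>9$, we have $g(3)=7/27>2/\rho$, and
$$
\max\left\{\frac2\rho,\ g(t)\right\}\ge\frac2\rho+\frac{t-3}m\left(g(m)-\frac2\rho\right),\qquad0\le t\le m .
$$
Indeed, the right side is at most $2/\rho$ for $t\le3$, and it lies below the concave function $g$ at $t=3$ and $t=m$. By (4.1), (4.4) and $g(m)\ge\frac13-2^{-m}$,
$$
\sigma_\infty^2\ge\frac1\rho+\frac1m\left(\frac\rho3-3+\frac6\rho-(\rho-3)2^{-m}\right).
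$$
Since $\rho^2\le m^2\le6\cdot2^m$, this proves (4.5) when $d=0$.

When $d>0$, put $\beta=(L-d)/L$. The reduced code has redundancy $\rho/\beta$, and so
$$
\sigma_\infty^2\ge1-\beta+\beta\left(\frac\beta\rho+\frac\rho{3m\beta}-\frac3m\right). \tag{4.6}
$$
For $\rho\ge2$ we have $1-\beta+\beta^2/\rho\ge1/\rho$, so (4.5) remains true. For any $\rho$ and any $d\ge0$, both $1$ and the bracket in (4.6) are at least $2/\sqrt{3m}-3/m$. Therefore
$$
\sigma_\infty^2\ge\frac2{\sqrt{3m}}-\frac3m . \tag{4.7}
$$

The third bound covers a decoder stopped after any fixed number $l$ of iterations:
$$
\sigma_l^2\ge\frac1{1+\rho}+\frac\rho{3m}-\frac{18+\log_2m}{3m}. \tag{4.8}
$$
The right side is less than $1$, as one sees by treating $\rho\le18$ and $\rho>18$ separately. So we may assume that $l\ge1$ and $\sigma_l\le1$. By (2.3),
$$
e_l-e_{l-1}=Q^{l-1}\big(\xi-(I-Q)\eta_0\big).
$$
The covariance of the vector in parentheses is at most $\frac13(I-QQ^\dagger)+2(I+QQ^\dagger)\le4I$. Hence $\sigma_{l-1}\le3$.

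Let $u_k$ now be the left singular vectors of $Q$, and let $v_k=\mathrm E|u_k^\dagger e_l|^2$. The singular values lie in $[2^{-m},1]$ and their product is $2^{-\rho L}$. So at least $\kappa L$ of them are at most $1/m$, where
$$
\kappa=\max\{0,\ \rho-\log_2m\}/m .
$$
Choose weights $\tau_k\in[0,1]$ with sum $\kappa L$, supported on these indices, and put $Z=\sum\sqrt{\tau_k}\,u_ku_k^\dagger$. Then $\|ZQ\|\le1/m$. By (2.4), the number $\alpha^2=\mathrm E\|Z\xi\|^2/L$ lies between $\kappa(1-m^{-2})/3$ and $1/3$. Expanding the square of $Ze_l=Z\xi+ZQe_{l-1}$ gives
$$
\frac1L\sum_k\tau_kv_k\ge\alpha^2-\frac{6\alpha}m\ge\frac\kappa3-\frac4m .
$$
The argument for (4.3), with the systematic symbols included, gives $\sum1/v_k\le(1+\rho)L$. By the Cauchy–Schwarz inequality,
$$
\frac1L\sum_k(1-\tau_k)v_k\ge\frac{(1-\kappa)^2}{1+\rho}\ge\frac1{1+\rho}-\frac2m .
$$
Adding the last two inequalities gives (4.8). We have now established the following theorem.

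**Theorem 5.** *Consider a turbo code with $m$ component codes satisfying (2.1), redundancy $\rho$, and arbitrary unitary interleavers. Its limiting noise satisfies (4.2) and (4.7), and it satisfies (4.5) if $\rho\ge2$. Its noise after any fixed number of iterations satisfies (4.8).*

We turn to the construction. Let $\rho$ be an integer with $4\le\rho\le m$, and take $L=m$. Let $S$ be the cyclic shift on $\mathbb C^m$. Its orthonormal Fourier eigenvectors $f_0,\dots,f_{m-1}$ satisfy $Sf_q=\zeta^qf_q$, where $\zeta=e^{2\pi i/m}$. Split the frequencies into $\rho$ bands of consecutive integers, each of size $\lfloor m/\rho\rfloor$ or $\lceil m/\rho\rceil$. Let $F$ have one row for each band $\mathcal B$, and use cyclic shifts as interleavers:
$$
\text{row }\mathcal B\text{ of }F=\frac1{\sqrt{|\mathcal B|}}\sum_{q\in\mathcal B}f_q^\dagger,\qquad H_j=FS^{j-1}. \tag{4.9}
$$
Condition (2.1) holds. On each band the parities form a harmonic frame in its natural order, so that consecutive parities are strongly correlated. The same slow variation is exploited in sigma-delta quantization [13].

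The decoder acts on each band separately. Consider a band of size $n$, and note that $n-1\le m/4$. On this band $H_j$ equals $v^\dagger D^{j-1}$ up to a phase, where
$$
D=\mathrm{diag}(1,\zeta,\dots,\zeta^{n-1}),\qquad v=(1,\dots,1)^T/\sqrt n .
$$
We have $\sum_jH_j^\dagger H_j=(m/n)I$, so there is no common kernel. Since $D^m=I$,
$$
Q=W^m,\qquad W=D(I-\tfrac12vv^\dagger).
$$
The eigenvalues $w_1,\dots,w_n$ of $W$ therefore lie in the open unit disc. For $|w|<1$, comparison of power series gives
$$
\frac{1+w^m}{1-w^m}=\frac1m\sum_{z^m=1}\frac{z+w}{z-w}.
$$
By Theorem 1, the total limiting noise on the band is
$$
N_n=\frac1m\sum_{k=0}^{m-1}\phi\left(\frac{\pi k}m\right),\qquad
\phi(x)=\frac13\sum_{q=1}^n\mathrm{Re}\,\frac{z+w_q}{z-w_q},\qquad z=e^{-2ix}. \tag{4.10}
$$

The function $\phi$ can be found without computing the $w_q$. Put
$$
\mu_r(x)=\frac1n\sum_{q=0}^{n-1}\cot^r\left(x+\frac{\pi q}m\right),\qquad r=1,2,3 .
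$$
Since $\zeta^q/(z-\zeta^q)=\frac i2\cot(x+\frac{\pi q}m)-\frac12$, the determinant formula for a rank one perturbation gives
$$
\prod_{q=1}^n(z-w_q)=\frac{3+i\mu_1(x)}4\prod_{q=0}^{n-1}(z-\zeta^q).
$$
For $w\ne z$ we have $\mathrm{Re}\frac{z+w}{z-w}=-1-\frac d{dx}\arg(z-w)$, and this is zero when $|w|=1$. Differentiating the arguments of both sides, we obtain
$$
\phi=-\frac13\,\frac d{dx}\arctan\frac{\mu_1}3=\frac{1+\mu_2}{9+\mu_1^2}. \tag{4.11}
$$

Exactly $n$ of the sample points in (4.10) are poles of $\mu_1$. At each of them $\phi=n$, by (4.11) and continuity. The other sample points are $\pi k/m$ with $1\le k\le m-n$. They lie in the interval $(0,x_*)$, where $x_*=\pi(m-n+1)/m$. On this interval $\mu_1$ decreases from $+\infty$ to $-\infty$, and so
$$
\int_0^{x_*}\phi(x)\,dx=\frac\pi3 . \tag{4.12}
$$

To compare the sum with this integral, we show that $\phi$ decreases toward the midpoint. The functions $\mu_1$ and $\mu_3$ are decreasing and odd about $x_*/2$. Hence they are positive on $(0,x_*/2)$, and $\phi$ is even about $x_*/2$. Since $\mu_1'=-(1+\mu_2)$ and $\mu_2'=-2(\mu_1+\mu_3)$, the inequality $\phi'\le0$ is equivalent to
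$$
(\mu_1+\mu_3)(9+\mu_1^2)\ge\mu_1(1+\mu_2)^2. \tag{4.13}
$$
Let $0<x<x_*/2$.

**Case I:** all the angles $x+\pi q/m$ are at most $\pi/2$.

The cotangents are then nonnegative, and so $\mu_1\mu_3\ge\mu_2^2$. By the Cauchy–Schwarz inequality,
$$
\mu_1(\mu_1+\mu_3)(9+\mu_1^2)\ge(\mu_1^2+\mu_2^2)(9+\mu_1^2)\ge\mu_1^2(3+\mu_2)^2,
$$
which implies (4.13).

**Case II:** some angle exceeds $\pi/2$.

The smallest angle is $x<\pi/2$, and the angles differ by at most $\pi(n-1)/m\le\pi/4$. They all lie in $[\pi/4,3\pi/4]$, and so $\mu_2\le1$. The left side of (4.13) is at least $9\mu_1$ and the right side is at most $4\mu_1$.

Now assign to each sample point in $(0,x_*/2]$ the interval of length $\pi/m$ on its left, and to each sample point in $(x_*/2,x_*)$ the interval on its right. These intervals lie in $[0,x_*]$ and do not overlap. On each of them, $\phi$ is at least its sampled value. From (4.10) and (4.12),
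$$
N_n\le\frac{n^2}m+\frac13 .
$$
The band sizes have mean $m/\rho$ and variance at most $1/4$, so their squares sum to at most $m^2/\rho+\rho/4$. Summing over the bands and dividing by $L=m$ gives the upper bound.

**Theorem 6.** *For integers $4\le\rho\le m$, the turbo code (4.9) has rate $1/(1+\rho)$ and satisfies*
$$
\sigma_\infty^2\le\frac1\rho+\frac\rho{3m}+\frac\rho{4m^2}. \tag{4.14}
$$
*Hence, by (4.5), the best limit under (2.1) with these values of $m$ and $\rho$ is within $3/m$ of $1/\rho+\rho/(3m)$.*

For $m\ge5$, choose $\rho$ to be the integer nearest to $\sqrt{3m}$. Then $4\le\rho\le m$ and $\sqrt m\le\rho\le2\sqrt m$. The right side of (4.14) becomes
$$
\frac2{\sqrt{3m}}+\frac{(\rho-\sqrt{3m})^2}{3m\rho}+\frac\rho{4m^2}\le\frac2{\sqrt{3m}}+m^{-3/2}.
$$
Combining this with (4.7) and (4.8), we reach the square root law.

**Corollary 2.** *For $m\ge5$,*
$$
\frac2{\sqrt{3m}}-\frac3m\ \le\ \nu(m)\ \le\ \frac2{\sqrt{3m}}+m^{-3/2}.
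$$
*If the number of iterations is optimized too, the infimum of the noise power is $2/\sqrt{3m}+O(m^{-1}\log m)$. Every sequence of codes satisfying (2.1) whose noise power is asymptotic to $2/\sqrt{3m}$ has $\rho\sim\sqrt{3m}$.*

One may instead fix the component rate $K/N_1$, as in [2], so that $\rho/m=(N_1-K)/K$. Let $m$ grow through multiples of $K$ in (4.14), and compare the result with (4.2).

**Corollary 3.** *Let $K<N_1\le2K$. Over all numbers of parallel codes, all block lengths, all interleavers, and all component codes of rate $K/N_1$ satisfying (2.1),*
$$
\inf\sigma_\infty^2=\frac{N_1-K}{3K}.
$$
*The infimum is not attained.*

The floor is thus one third per parity symbol of a single component code, rather than one third per information symbol.

## 5 Numerical Examples

All values in this section are evaluated from the formulas above.

The two examples in [2] use two identical component codes, of rate $2/3$ in the first and $3/4$ in the second. By Corollary 1, their best limits over all interleavers are $7/9$ and $23/27$. Both are attained without interleaving.

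Next take the code (4.9) with $m$ even and $\rho=m/2$. Its component code has rate $2/3$ and all bands have size two. On a band, $W$ has trace $\frac32e^{i\pi/m}\cos\frac\pi m$ and determinant $\zeta/2$, so (3.2) applies.

| parallel codes $m$ | turbo code rate | $\sigma_\infty^2$ |
|---|---|---|
| 8 | 1/5 | 0.3322 |
| 12 | 1/7 | 0.2725 |
| 16 | 1/9 | 0.2449 |
| $m\to\infty$ | $2/(m+2)$ | $\to1/6$ |

The first row shows that the threshold in Theorem 3 is reached with identical component codes and permutation interleavers of length eight.

Finally, let $m=300$. The code (4.9) of rate $1/31$ has $\sigma_\infty^2<0.067$, and no code satisfying (2.1) has a limit below $0.056$. At the much lower rate $1/151$, every such code has $\sigma_\infty^2>1/6$. With Haar unitary interleavers, the expected limit exceeds $1/3$ at every rate.

## 6 Conclusion

In this paper, we have found how far the iterative LSE decoder of [2] can reduce white noise when each component code has orthonormal parity rows. One third is a lower bound on the limit for up to seven parallel codes, and on the expected limit for Haar unitary interleavers. Eight codes can pass below it. With $m$ codes the best limit is $2/\sqrt{3m}+O(1/m)$, and it is reached to this accuracy by cyclic shifts, which keep consecutive parities strongly correlated.

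We have not determined the exact value of $\nu(m)$ for any individual $m\ge8$, nor the number of iterations that the code (4.9) needs. The length of its component code also grows with $m$. It remains open whether the floor in Corollary 3 can be approached by permutation interleavers with a fixed short component code of rate above $1/2$.
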